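\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\gaus}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\slwe}{\mathrm{sLWE}}
\newcommand{\ball}{\mathrm{Ball}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
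\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}

\title{Cryptographic Hardness of Agnostically Learning Halfspaces\\ at Every Noise Level under Gaussian and Log-Concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a halfspace on $\R^n$ to error $\opt+\eps$ under adversarial label noise, given the promise $\opt\le\eta$. Assuming sub-exponential hardness of Learning with Errors (LWE), we show that under Gaussian marginals this takes time $n^{(\eta/\eps)^{\alpha}}$, for all constants $\alpha<2$ and $c>0$, whenever $\log^c n\le\eta/\eps\le\sqrt n$. This nearly matches the known approximation scheme for homogeneous halfspaces at every noise level $\eta$. Earlier lower bounds from LWE needed $\opt$ close to $1/2$ and never exceeded $2^{O(1/\eps^2)}$. For $\eps$ at least a fixed inverse power of $n$, we prove the same bound under \emph{each} isotropic log-concave marginal with an efficiently computable density, and under product marginals. If planted $k$-SUM is also hard, the results extend to constant accuracy, with exponent $\tilde\Omega(\eta^2/\eps^2)$.
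\end{abstract}

\section{Introduction}

A halfspace is a function $\bx\mapsto\sign(\langle\bv,\bx\rangle-t)$ from $\R^n$ to $\{\pm1\}$. It is called homogeneous if $t=0$. Halfspaces are easy to learn from clean labels. With adversarial labels and an arbitrary distribution of examples, even weak learning is intractable under standard assumptions~\cite{Tie23}. Two restrictions are commonly used to get around this: the examples come from a well-behaved distribution, and the fraction of corrupted labels is small. This paper is about how much these restrictions help.

For a hypothesis $h$ and a distribution $D$ on $\R^n\times\{\pm1\}$, write $R_{0-1}(h;D)=\pr_{(\bx,y)\sim D}[h(\bx)\ne y]$. Let $\opt$ be the infimum of this error over homogeneous halfspaces.

\begin{problem}[Agnostically Learning Halfspaces at Noise Level $\eta$]\label{prob}
Fix a distribution $\mu$ on $\R^n$ and parameters $0<\eps\le\eta\le1/2$, all known to the learner. The learner receives i.i.d.\ samples from a distribution $D$ with $\bx$-marginal $\mu$ and $\opt\le\eta$. With probability at least $2/3$, it must output a hypothesis $h$, of any form, with $R_{0-1}(h;D)\le\opt+\eps$.
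\end{problem}

For $\eta=1/2$ the promise is vacuous, and we get the usual agnostic learning problem. A learner that competes with all halfspaces also solves Problem~\ref{prob}, so our lower bounds apply to it as well.

\paragraph{Prior Work on Problem~\ref{prob}}
Suppose first that $\mu$ is the standard Gaussian. Polynomial $L_1$-regression runs in time $n^{O(1/\eps^2)}$~\cite{KKMS08,DKN10}, which is optimal among Statistical Query algorithms when $\eta=1/2$~\cite{DKPZ21}. One can do better for small $\eta$. Building on localization~\cite{ABL17}, Daniely~\cite{Dan15} achieves error $(1+\gamma)\opt+\eps$ in time $\poly(n^{\log^3(1/\gamma)/\gamma^2},1/\eps)$. His result is stated on the sphere, and applies to the Gaussian after normalizing the examples. It solves Problem~\ref{prob} in time
\begin{equation}\label{eq:upper}
n^{\tilde O(\eta^2/\eps^2)}\cdot\poly(1/\eps)\;.
\end{equation}

For general algorithms, Klivans and Kothari~\cite{KK14} derived a lower bound of $n^{\Omega(\log(1/\eps))}$ from sparse parity with noise. The closest work to ours is by Diakonikolas, Kane and Ren~\cite{DKR23}. Assuming sub-exponential hardness of LWE, they proved the lower bound
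\begin{equation}\label{eq:dkr}
\min\big\{n^{\Omega(1/(\eps\sqrt{\log n})^{\alpha})},\,2^{n^{0.99}}\big\}\qquad\text{for }\alpha<2\text{ and }\eps\le1/\log^{1/2+c}n\;.
\end{equation}
Tiegel~\cite{Tie23} obtained a bound of the same kind, and Huang and Juba~\cite{HJ26} extended the result of~\cite{DKR23} to homogeneous halfspaces.

These results leave three gaps. First, their hard instances have $\opt$ close to $1/2$, so they do not address mildly corrupted data. Second, \eqref{eq:dkr} is at most $2^{O(1/\eps^2)}$. This is inherent to the continuous LWE instances behind it, which can be solved in time $\poly(n)2^{O(1/\eps^2)}$~\cite{BRST21}. So \eqref{eq:dkr} does not show that the exponent of $n$ must grow with $1/\eps$. Third, the results concern one particular marginal, and leave open that some other log-concave distribution admits a much faster learner. We therefore ask:
\begin{center}
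\emph{Is the running time \eqref{eq:upper} necessary at every noise level,\\ and can a different well-behaved marginal avoid it?}
\end{center}

\subsection{Our Results}

Informally, LWE asks to distinguish noisy random linear equations modulo $q$ from equations with random right-hand sides. Our first two theorems use the same hardness assumption as~\cite{DKR23}, stated below as Assumption~\ref{asm:lwe}. Throughout, $n$ is sufficiently large.

\begin{theorem}[Hardness at Every Noise Level]\label{thm:gauss}
Assume sub-exponential hardness of LWE, and fix constants $c>0$ and $\alpha\in(0,2)$. If $\eta/\eps\ge\log^cn$, then every algorithm for Problem~\ref{prob} with $\mu=\gaus(0,\bI_n)$ takes time at least $n^{\Gamma^\alpha}$, where $\Gamma=\min\{\eta/\eps,\sqrt n\}$.
\end{theorem}

Hence the power $2$ in \eqref{eq:upper} cannot be lowered at any noise level. The theorem also improves on \eqref{eq:dkr} when $\eta=1/2$: the factor $\sqrt{\log n}$ disappears, and $\eps$ may be as large as $1/\log^cn$ for any $c>0$. At $\eps=1/\log n$, for example, the exponent rises from $\log^{\alpha/2}n$ to $\log^\alpha n$. In particular, there is no learner with running time $\poly(n)2^{\poly(1/\eps)}$, although this time is achievable with membership queries~\cite{DKKTZ24}.

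Call $\mu$ \emph{admissible} if it is isotropic (mean zero, identity covariance) and either
\begin{itemize}[nosep]
\item log-concave, with a density computable up to normalization in polynomial time, or
\item a product distribution, samplable in polynomial time, with $\max_i\E|x_i|^3=O(1)$.
\end{itemize}
Examples are the uniform distribution on an isotropic convex body with an efficient membership test, and the uniform distribution on $\{\pm1\}^n$.

\begin{theorem}[Hardness under Every Admissible Marginal]\label{thm:all}
There is a universal constant $c_0>0$ with the following property. Assume sub-exponential hardness of LWE, and fix constants $c>0$ and $\alpha\in(0,2)$. If $\eta/\eps\ge\log^cn$ and $\eps\ge n^{-c_0}$, then for every admissible $\mu$, every algorithm for Problem~\ref{prob} takes time at least $n^{(\eta/\eps)^\alpha}$.
\end{theorem}

The learner in this theorem may be designed for the one distribution $\mu$.

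When $\eta/\eps$ is constant, \eqref{eq:upper} is a polynomial, and the question is its degree. Here we need a second assumption (Assumption~\ref{asm:ksum}): detecting a planted $k$-term sum in lists of $B$ random vectors takes time $B^{\Omega(k)}$.

\begin{theorem}[Hardness at Constant Accuracy]\label{thm:const}
Assume sub-exponential hardness of LWE and hardness of planted $k$-SUM. Let $\mu$ be the standard Gaussian, or let $\mu$ be admissible and $\eps\ge n^{-c_0}$. If $\Gamma=\eta/\eps$ is a sufficiently large constant, then every algorithm for Problem~\ref{prob} takes time $n^{\Omega(\Gamma^2/\log^2\Gamma)}$. For $\eta=1/2$ the bound improves to $n^{\Omega(1/(\eps^2\log(1/\eps)))}$. The implied constants do not depend on $\Gamma$.
\end{theorem}

For the Gaussian, the last exponent is within a factor $O(\log(1/\eps))$ of that of $L_1$-regression. We do not know how to remove this factor, or how to prove Theorem~\ref{thm:const} from LWE alone.

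\subsection{Techniques}

We start from LWE with a sparse secret on the torus $\T=\R/\Z$. A sample is a uniform vector $\bu$ together with a noisy sum of $k$ hidden coordinates. Its hardness under LWE is essentially known~\cite{GKPV10,Mic18,GVV22}. Vardi~\cite{Var26} uses a similar range of parameters for distribution-free learning of juntas. We give a short proof in which the leftover hash lemma can be replaced by planted $k$-SUM, which allows constant $k$. Combining a planted dependency with noisy linear equations in this way is an idea from the cryptosystems of~\cite{ABW10,ASSVV24}. The rest of the reduction has three steps.

\emph{Making the examples Gaussian.} The reduction of~\cite{DKR23} finds a Gaussian $\bx$ with $\sigma\bx=\bu$ modulo $1$. This requires the whole vector $\sigma\bx\bmod1$ to be nearly uniform, which forces $\sigma\approx\sqrt{\log n}$. We ask only for approximate equality, one coordinate at a time. Just $k$ of the resulting errors reach the label, so $\sigma=\sqrt{\log k}$ suffices. The label then oscillates at frequency $\omega\approx\sqrt{k\log k}$ in a hidden linear form $z$.

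\emph{Lowering the noise level.} We add a public coordinate $x_0$ and use the clean label $\sign(x_0)$ outside a band $|x_0|\le w$ of mass $2\eta$. The hard instance goes inside the band, which is where the algorithms of~\cite{ABL17,Dan15} concentrate their work. A competitive halfspace must now be a slight tilt $\sign(x_0+\theta z)$. Its threshold in $z$ moves with $x_0$, so its correlation with a wave in $z$ would cancel. To prevent this, we shift the phase of the label by $\omega x_0/\theta$, which needs no knowledge of the secret. The crests of the wave then run parallel to the tilted hyperplane.

\emph{Changing the marginal.} We map a Gaussian vector $\bg$ of dimension $n^{\Omega(1)}$ to a point $\bx\sim\mu$ with $W\bx\approx\bg$, for a fixed matrix $W$. Random projections of $\mu$ are close to Gaussian~\cite{DF84,Kla07}, but only up to an inverse polynomial error, which the learner has enough samples to notice. We keep this error out of the marginal as follows. For each row $\bw_i$ of $W$, we draw many candidates from $\mu$ conditioned on the earlier choices. We sort them along $\bw_i$ and keep the one whose rank matches the Gaussian quantile of $g_i$. The rank is uniform, so the output has law exactly $\mu$. This is a sampled version of the Knothe--Rosenblatt map, in the spirit of steganographic encoding~\cite{HLA02}.

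\section{Preliminaries}

\paragraph{Notation}
We write $\varphi$ and $\Phi$ for the density and distribution function of $\gaus(0,1)$, and $\|\cdot\|$ for the Euclidean norm. The symbol $\log$ denotes the base-$2$ logarithm. The running time of a learner bounds both its number of samples and the time to evaluate its hypothesis. The advantage of a test is the difference between its acceptance probabilities under the two hypotheses. As is customary, we allow arithmetic on real numbers and sampling from explicit univariate distributions. Reductions receive $n,\eta,\eps$ as parameters, and hardness assumptions are understood to hold for all sufficiently large instance sizes.

\paragraph{Learning with Errors}
In the LWE problem~\cite{Reg05} with dimension $r$ and modulus $q$, we see pairs $(\ba_i,b_i)$ with independent uniform $\ba_i\in\Z_q^r$. Under the null hypothesis, the $b_i$ are independent and uniform in $\Z_q$. Under the alternative, $b_i=\langle\ba_i,\bs\rangle+e_i\bmod q$ for a single uniform $\bs\in\Z_q^r$. The errors are independent integers with $\pr[e_i=e]\propto\exp(-\pi e^2/(C^2r))$, where $C$ is a sufficiently large constant.

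\begin{assumption}[Sub-exponential LWE; {\cite[Assumption 2.3]{DKR23}}]\label{asm:lwe}
For every constant $\beta<1$ and every $q\le\poly(r)$, no algorithm with time and sample size $2^{O(r^\beta)}$ solves LWE with advantage $2^{-O(r^\beta)}$.
\end{assumption}

\paragraph{Planted $k$-SUM}
Let $I=[k]\times[B]$, where $k,B\ge2$. A \emph{transversal} is a set $S\subset I$ with exactly one element in each block $\{j\}\times[B]$. In planted $k$-SUM over $\Z_q^r$, we see independent uniform vectors $(\ba_i)_{i\in I}$ and a target $\ba_0$. Under the null hypothesis, $\ba_0$ is independent and uniform. Under the alternative, $\ba_0=\sum_{i\in S}\ba_i$ for a uniformly random transversal $S$.

\begin{assumption}[Planted $k$-SUM]\label{asm:ksum}
There are constants $c_1,\delta>0$ such that, for every sufficiently large constant $k$ and $q=r=\lceil\log^{1+\delta}B\rceil$, no algorithm with time $B^{c_1k}$ solves planted $k$-SUM over $\Z_q^r$ with advantage $1/20$.
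\end{assumption}

This is the sparse regime of $k$-SUM, studied in~\cite{ASSVV24}. Meet-in-the-middle solves it in time about $B^{k/2}$. A reduction from lattice problems is known for the dense regime~\cite{BSV21}, but we know of none for the sparse one. Only Theorem~\ref{thm:const} depends on this assumption.

\begin{definition}[Sparse LWE on the Torus]
In $\slwe(k,B)$ we see independent samples $(\bu,b)$ with $\bu$ uniform on $\T^I$, and must distinguish two cases.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Alternative hypothesis:} A transversal $S$ is drawn once, uniformly at random. In each sample, $b=\sum_{i\in S}u_i+\xi\bmod1$ for a fresh $\xi\sim\gaus(0,1/100)$.
\item \textbf{Null hypothesis:} In each sample, $b$ is uniform on $\T$ and independent of $\bu$.
\end{enumerate}
\end{definition}

The following proposition is proved in Appendix~\ref{app:slwe}.

\begin{proposition}[Hardness of Sparse LWE]\label{prop:slwe}
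Suppose Assumption~\ref{asm:lwe} holds, and let $L=k\log B$.
\begin{enumerate}[label=(\alph*),nosep]
\item Fix $\beta\in(0,1)$. If $L$ is large and $kB\le2^{L^\beta}$, then $\slwe(k,B)$ cannot be solved with advantage $1/10$ in time $2^{L^\beta}$.
\item If Assumption~\ref{asm:ksum} also holds, then for every large constant $k$, $\slwe(k,B)$ cannot be solved with advantage $1/10$ in time $B^{c_1k/2}$.
\end{enumerate}
\end{proposition}

\section{Hardness at Every Noise Level under Gaussian Marginals}\label{sec:gauss}

We turn $\slwe$ samples into labeled Gaussian examples. In the null case no classifier has error below $\eta$, while in the alternative case some halfspace has error at most $(1-\gamma)\eta$. Here and in Section~\ref{sec:all}, $k$ exceeds a sufficiently large universal constant, and
\[
\sigma=\sqrt{\ln k}\;,\qquad\omega=2\pi\sigma\sqrt k\;,\qquad
\gamma=\begin{cases}1/(10\,\omega\sqrt{\ln\omega})&\text{if }\eta<1/2,\\ 1/(10\,\omega)&\text{if }\eta=1/2.\end{cases}
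\]
Index the coordinates of $\R^{1+kB}$ by $\{0\}\cup I$. Let $H=\{\bx:|x_0|\le w\}$ be the band of Gaussian measure $2\eta$. For $\eta=1/2$ it is the whole space.

\begin{theorem}\label{thm:red}
There is a randomized map, computable in time $\poly(kB)$, that takes a sample of $\slwe(k,B)$ to a pair $(\bx,y)$ with $\bx\sim\gaus(0,\bI_{1+kB})$ and $y\in\{\pm1\}$, such that the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item \textbf{Alternative hypothesis:} For every secret $S$, some homogeneous halfspace has error at most $(1-\gamma)\eta$.
\item \textbf{Null hypothesis:} Conditioned on any value of $\bx$ in $H$, the label $y$ is uniform.
\end{enumerate}
At the same cost, the map can produce a pair conditioned on $\bx\in H$.
\end{theorem}

We need two lemmas. The first lifts a point of the torus to a Gaussian.

\begin{lemma}\label{lem:lift}
There is an efficient randomized map $u\mapsto x$ from $\T$ to $\R$ such that $\sigma x-u$ is always within $k^{-10}$ of an integer, and $x\sim\gaus(0,1)$ when $u$ is uniform.
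\end{lemma}
\begin{proof}
By Poisson summation, the density of $\gaus(0,\sigma^2)$ modulo $1$ is
\[
p(t)=1+2\sum_{j\ge1}k^{-2\pi^2j^2}\cos(2\pi jt)\;,
\]
so $|p-1|\le k^{-10}$. Its distribution function $F$ on $[0,1]$ is therefore increasing, with $|F(t)-t|\le k^{-10}$. Set $v=F^{-1}(u)$, so that $|v-u|\le k^{-10}$. Draw $x$ from $(v+\Z)/\sigma$ with probability proportional to $\varphi(x)$. This is the conditional law of a standard Gaussian given $\sigma x=v\bmod1$. If $u$ is uniform, then $v$ has density $p$, so $x$ is standard Gaussian.
\end{proof}

The second lemma computes the correlation between a threshold and a wave aligned with it. Huang and Juba~\cite{HJ26} prove a related estimate for square waves.

\begin{lemma}\label{lem:wave}
For $z\sim\gaus(0,1)$ and every $a\in\R$, we have $\big|\E[\sin(\omega|z+a|)]-2\varphi(a)/\omega\big|\le1/\omega^2$.
\end{lemma}
\begin{proof}
The density of $|z+a|$ on $[0,\infty)$ is $p(t)=\varphi(t-a)+\varphi(t+a)$. Two integrations by parts give
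\[
\int_0^\infty\sin(\omega t)p(t)\,dt=\frac{p(0)}{\omega}-\frac1{\omega^2}\int_0^\infty\sin(\omega t)p''(t)\,dt\;.
\]
Finally, $p(0)=2\varphi(a)$ and $\int_0^\infty|p''|\le\int_\R|\varphi''|=4\varphi(1)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Suppose first that $\eta<1/2$, and let $\theta=\eta/\sqrt{\ln\omega}$. Given $(\bu,b)$, apply Lemma~\ref{lem:lift} independently to each $u_i$ to get $x_i$, and draw an independent $x_0\sim\gaus(0,1)$. If $\bx\notin H$, set $y=\sign(x_0)$. If $\bx\in H$, draw $y\in\{\pm1\}$ with mean
\[
\sin(2\pi b+\omega x_0/\theta)\;.
\]
Under both hypotheses $\bu$ is uniform, so $\bx$ is standard Gaussian. To condition on $H$, we draw $x_0$ conditioned on $|x_0|\le w$. In the null case $b$ is uniform and independent of $\bx$, which gives (ii).

For (i), fix $S$. The variable $z=k^{-1/2}\sum_{i\in S}x_i$ is standard Gaussian and independent of $x_0$. Consider the homogeneous halfspace $h(\bx)=\sign(z+x_0/\theta)$. Since $H$ has measure $2\eta$,
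\begin{equation}\label{eq:split}
\pr[h(\bx)\ne y]=\eta-\tfrac12\E[\one_H\,y\,h(\bx)]+\pr[\bx\notin H,\ h(\bx)\ne\sign(x_0)]\;.
\end{equation}
From $2\eta\le2\varphi(0)w$ we get $w\ge2\eta$, and so $w/\theta\ge2\sqrt{\ln\omega}$.

\emph{The loss outside the band.} We use $2\varphi(0)<1$ and $\int_t^\infty\Phi(-a)\,da=\varphi(t)-t\Phi(-t)\le\varphi(t)$ for $t\ge0$. The last term of \eqref{eq:split} is
\[
2\int_w^\infty\varphi(t)\Phi(-t/\theta)\,dt\le\theta\int_{w/\theta}^\infty\Phi(-a)\,da\le\theta\,\varphi(w/\theta)\le\theta/\omega^2\;.
\]

\emph{The gain inside the band.} Averaging over the noise $\xi$ multiplies the sine by $\lambda=e^{-2\pi^2/100}>0.82$. By Lemma~\ref{lem:lift}, $2\pi\sum_{i\in S}u_i$ is within $2\pi k^{-9}$ of $\omega z$ modulo $2\pi$. Hence, for $\bx\in H$,
\[
\big|\E[y\mid\bx]-\lambda\sin(\omega(z+x_0/\theta))\big|\le2\pi k^{-9}\le1/\omega^2\;.
\]
We multiply by $h(\bx)$ and apply Lemma~\ref{lem:wave} with $a=x_0/\theta$, for each fixed $x_0$. This gives
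\[
\E[\one_H\,y\,h(\bx)]\ge\frac{2\lambda}{\omega}\E[\one_H\,\varphi(x_0/\theta)]-\frac{4\eta}{\omega^2}\;.
\]
Since $\theta\le\min\{w,1/2\}$, the region $|x_0|\le\theta$ contributes at least $2\theta\varphi(1/2)\varphi(1)\ge\theta/6$ to the expectation on the right. Also $\eta/\omega^2=(\theta/\omega)\cdot\sqrt{\ln\omega}/\omega$, and $\lambda/3>0.27$. So for large $k$ we have $\E[\one_H\,y\,h(\bx)]\ge\theta/(4\omega)$.

By \eqref{eq:split}, the error of $h$ is at most
\[
\eta-\frac{\theta}{8\omega}+\frac{\theta}{\omega^2}\le\eta-\frac{\theta}{10\omega}=(1-\gamma)\eta\;.
\]

If $\eta=1/2$, we always draw $y$ with mean $\sin(2\pi b)$ and take $h(\bx)=\sign(z)$. Part (ii) holds as before. Lemma~\ref{lem:wave} with $a=0$ gives $\E[yh(\bx)]\ge2\lambda\varphi(0)/\omega-2/\omega^2\ge\gamma$, so the error of $h$ is at most $(1-\gamma)/2$.
\end{proof}

\begin{corollary}\label{cor:test}
Suppose $kB+1\le n$ and $\eps\le\gamma\eta/4$. If Problem~\ref{prob} with $\mu=\gaus(0,\bI_n)$ can be solved in time $T$, then $\slwe(k,B)$ can be solved with advantage $1/2$ in time $\poly(T,n)$.
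\end{corollary}
\begin{proof}
Pad the examples of Theorem~\ref{thm:red} with independent Gaussian coordinates, and run the learner for at most $T$ steps. In the alternative case, with probability at least $2/3$ its hypothesis has error at most $(1-\gamma/2)\eta$. Its error conditioned on $H$ is then at most $1/2-\gamma/4$. In the null case, every hypothesis has error exactly $1/2$ conditioned on $H$. With $O(1/\gamma^2)$ fresh examples from $H$, we tell these cases apart with probability $0.99$.
\end{proof}

It remains to choose $k$ and $B$. We allow the Gaussian instance to occupy only $N\le n$ dimensions, because Section~\ref{sec:all} will need this.

\begin{lemma}\label{lem:param}
Let $n^{\Omega(1)}\le N\le n$, and suppose that $\Gamma=\min\{\eta/\eps,\sqrt N\}$ is sufficiently large. There are $k,B$ with $kB+1\le N$ and $\eps\le\gamma\eta/4$ for which the following holds. If $\slwe(k,B)$ can be solved with advantage $1/2$ in time $\poly(T,n)$, then:
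\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption~\ref{asm:lwe}, if $\Gamma\ge\log^cn$, then $T\ge n^{\Gamma^\alpha}$. Here $c>0$ and $\alpha\in(0,2)$ are any constants.
\item Under Assumptions~\ref{asm:lwe} and~\ref{asm:ksum}, if $\Gamma$ is constant, then $T\ge n^{\Omega(\Gamma^2/\log^2\Gamma)}$. If moreover $\eta=1/2$, then $T\ge n^{\Omega(\Gamma^2/\log\Gamma)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a small universal constant $c_2>0$, take $k=\lfloor c_2\Gamma^2/\log^2\Gamma\rfloor$ if $\eta<1/2$, and $k=\lfloor c_2\Gamma^2/\log\Gamma\rfloor$ if $\eta=1/2$. In both cases $\gamma\ge4/\Gamma$, so $\eps\le\eta/\Gamma\le\gamma\eta/4$. Let $B=\lfloor(N-1)/k\rfloor$, which is at least $2$.

For (a), let $t=\Gamma^\alpha\log n$ and fix $\alpha'\in(\alpha,2)$. Since $N\le2kB$, we have $\log N\le3\log k\log B$. Thus, for large $n$,
\[
L=k\log B\ge\frac{k\log N}{3\log k}\ge\Gamma^{\alpha'}\log n=t\,\Gamma^{\alpha'-\alpha}\;.
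\]
The hypothesis on $\Gamma$ gives $t\le\Gamma^{\alpha+1/c}$. So $L\ge t^{1+\rho}$ for the constant $\rho=(\alpha'-\alpha)/(\alpha+1/c)>0$. If $T<2^t$, then both $\poly(T,n)$ and $kB$ are at most $2^{O(t)}\le2^{L^\beta}$, for any constant $\beta\in(1/(1+\rho),1)$. This contradicts Proposition~\ref{prop:slwe}(a).

For (b), $k$ is a large constant and $B=n^{\Omega(1)}$. Proposition~\ref{prop:slwe}(b) gives $\poly(T,n)\ge B^{c_1k/2}$, and hence $T\ge n^{\Omega(k)}$.
\end{proof}

Corollary~\ref{cor:test} and Lemma~\ref{lem:param}, with $N=n$, prove Theorem~\ref{thm:gauss} and the Gaussian case of Theorem~\ref{thm:const}.

\section{Hardness under Log-Concave and Product Marginals}\label{sec:all}

We now show that every admissible distribution can host a Gaussian instance of polynomially smaller dimension. Let $\kappa\in(0,1/32]$ be the constant of Fact~\ref{fact:lc}, and set $N=\lfloor n^\kappa\rfloor$ and $\zeta=n^{-\kappa/2}$.

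\begin{theorem}[Gaussian Embedding]\label{thm:embed}
Let $\mu$ be admissible. There are an efficiently samplable matrix $W\in\R^{N\times n}$ of rank $N$ and, for each $W$, a randomized map $\bg\mapsto\bx$ from $\R^N$ to $\R^n$ with the following properties. Let $\bg\sim\gaus(0,\bI_N)$ be independent of $W$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $W$, the point $\bx$ has law exactly $\mu$.
\item $\pr[\|W\bx-\bg\|>\zeta]\le\zeta$, where the probability includes the choice of $W$.
\item For every $W$ and $\delta>0$, the map can be simulated in time $\poly(n,1/\delta)$ so that the law of $(\bg,\bx)$ changes by at most $\delta$ in total variation.
\end{enumerate}
\end{theorem}

The basic step is selection by rank.

\begin{lemma}\label{lem:rank}
Let $\bx_1,\dots,\bx_n$ be i.i.d.\ from a distribution $\nu$, let $\bw$ be a fixed vector, and let $g\sim\gaus(0,1)$ be independent of the points. Sort the points by $\langle\bw,\bx_j\rangle$ in increasing order, breaking ties by index. Let $\bx^*$ be the point of rank $\lceil n\Phi(g)\rceil$, and let $\hat F(t)$ be the fraction of the points with $\langle\bw,\bx_j\rangle\le t$. Then $\bx^*\sim\nu$, and for every $t$,
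\[
\pr\big[\text{exactly one of }\langle\bw,\bx^*\rangle\le t\text{ and }g\le t\text{ holds}\big]=\E|\hat F(t)-\Phi(t)|\;.
\]
\end{lemma}
\begin{proof}
The rank is uniform on $[n]$ and independent of the points. Hence so is the index of the selected point, and $\bx^*\sim\nu$. Since $n\hat F(t)$ is an integer, $\langle\bw,\bx^*\rangle\le t$ holds exactly when $\Phi(g)\le\hat F(t)$. Likewise, $g\le t$ holds exactly when $\Phi(g)\le\Phi(t)$. The identity follows because $\Phi(g)$ is uniform on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $G=n^{-\kappa}\Z\cap[-\log n,\log n]$. This grid cuts $\R$ into two rays and $O(n^\kappa\log n)$ intervals of the form $(t,t+n^{-\kappa}]$. We call all of these pieces \emph{bins}. We first treat log-concave $\mu$.

\emph{Construction.} Draw the rows $\bw_1,\dots,\bw_N$ of $W$ independently from $\gaus(0,\bI_n/n)$. Let $\mathcal P_i$ be the partition of $\R^n$ according to the bins of $\langle\bw_1,\cdot\rangle,\dots,\langle\bw_i,\cdot\rangle$. Its cells are convex, and there are at most $n^N$ of them. Put $K_0=\R^n$, and do the following for $i=1,\dots,N$.
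\begin{enumerate}[nosep]
\item Draw $n$ independent candidates from $\mu$ conditioned on $K_{i-1}$.
\item Select one of them, $\bx^{(i)}$, by the rule of Lemma~\ref{lem:rank} with $\bw_i$ and $g_i$.
\item Let $K_i$ be the cell of $\mathcal P_i$ that contains $\bx^{(i)}$.
\end{enumerate}
The output is $\bx=\bx^{(N)}$.

\emph{Property (i).} Fix $W$. By Lemma~\ref{lem:rank}, given the earlier rounds, $\bx^{(i)}$ has law $\mu$ conditioned on $K_{i-1}$. In particular $\bx^{(1)}\sim\mu$. If $\bx^{(i-1)}\sim\mu$, then $\pr[K_{i-1}=K]=\mu(K)$ for each $K\in\mathcal P_{i-1}$, and so $\bx^{(i)}\sim\mu$. The same argument shows that each candidate has law $\mu$.

\emph{Property (ii).} Let $\hat F_i$ be the empirical distribution function in round $i$. We claim that, uniformly in $i$ and $t$,
\begin{equation}\label{eq:cdf}
\E|\hat F_i(t)-\Phi(t)|=O(n^{-8\kappa/2})=O(n^{-4\kappa})\;.
\end{equation}
Condition on $\bw_1,\dots,\bw_{i-1}$, and let $\bx',\bx''$ be two of the candidates of round $i$, with distinct indices. Given $K_{i-1}=K$ and $\bx'$, Fact~\ref{fact:lc}(b) bounds the probability of $|\langle\bx',\bx''\rangle|>n^{1/4}\|\bx'\|$ by $e^{1-n^{1/4}}/\mu(K)$. Averaging over $K$, this event has probability at most $n^Ne^{1-n^{1/4}}=n^{-\omega(1)}$. Together with Fact~\ref{fact:lc}(a), this shows that with probability $1-O(n^{-8\kappa})$,
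\[
\|\bx'\|^2/n=1\pm O(n^{-8\kappa}),\qquad\|\bx''\|^2/n=1\pm O(n^{-8\kappa}),\qquad|\langle\bx',\bx''\rangle|/n=O(n^{-1/4})\;.
\]
The row $\bw_i$ is independent of the candidates. For such a pair, $(\langle\bw_i,\bx'\rangle,\langle\bw_i,\bx''\rangle)$ is therefore a centered Gaussian whose covariance is within $O(n^{-8\kappa})$ of $\bI_2$. Its law is then within $O(n^{-8\kappa})$ of $\gaus(0,\bI_2)$ in total variation. It follows that
\[
\E\Big[\big(\one\{\langle\bw_i,\bx'\rangle\le t\}-\Phi(t)\big)\big(\one\{\langle\bw_i,\bx''\rangle\le t\}-\Phi(t)\big)\Big]=O(n^{-8\kappa})\;.
\]
Expanding the square gives $\E(\hat F_i(t)-\Phi(t))^2\le1/n+O(n^{-8\kappa})$, which proves \eqref{eq:cdf}.

Now apply Lemma~\ref{lem:rank} and take a union bound over $i\le N$ and $t\in G$. Except with probability $O(n^{-2\kappa}\log n)$, the numbers $\langle\bw_i,\bx^{(i)}\rangle$ and $g_i$ lie in the same bin for every $i$. Except with probability $n^{-\omega(1)}$, no $g_i$ lies in a ray. The cells are nested, so $\bx\in K_i$, and $\langle\bw_i,\bx\rangle$ lies in the bin of $\langle\bw_i,\bx^{(i)}\rangle$. Hence $\|W\bx-\bg\|\le\sqrt N\,n^{-\kappa}\le\zeta$ with probability at least $1-\zeta$.

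\emph{Property (iii).} The partition $\mathcal P_{i-1}$ is cut out by at most $N|G|\le n$ hyperplanes. For $i\ge2$, the set $K_{i-1}$ is the cell of the known point $\bx^{(i-1)}\sim\mu$. So we may draw each candidate by Lemma~\ref{lem:sample}, with accuracy $\delta/(nN)$. Couple the simulated and ideal processes until they first differ. There are $nN$ candidates, so the processes differ with probability at most $\delta$.

\emph{Product distributions.} Choose $N$ disjoint blocks of $m=\lfloor n/N\rfloor$ coordinates, and let $\bw_i$ be the indicator vector of block $i$ divided by $\sqrt m$. Fill block $i$ by the rule of Lemma~\ref{lem:rank}, using $g_i$ and $n$ independent samples of that block. Sample the leftover coordinates directly. The blocks are independent and have the correct laws, so (i) and (iii) hold. By the Berry--Esseen theorem, $\E|\hat F_i(t)-\Phi(t)|=O(m^{-1/2}+n^{-1/2})$. This implies \eqref{eq:cdf}, and (ii) follows from the same union bound.
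\end{proof}

\begin{corollary}\label{cor:all}
Let $\mu$ be admissible, and suppose $kB+1\le N$ and $200\zeta\le\eps\le\gamma\eta/4$. If Problem~\ref{prob} for $\mu$ can be solved in time $T$, then $\slwe(k,B)$ can be solved with advantage $1/2$ in time $\poly(T,n)$.
\end{corollary}
\begin{proof}
Draw $W$ once. Turn each $\slwe$ sample into a pair $(\bg,y)$ by Theorem~\ref{thm:red}, padding to dimension $N$. Then apply Theorem~\ref{thm:embed} to $\bg$ and output $(\bx,y)$. Given $W$ and the secret, these examples are i.i.d.\ with marginal $\mu$.

In the null case, $\bg$ lies in the band with probability $2\eta$. On this event $y$ is uniform and independent of $\bx$. So every hypothesis has error at least $\eta$.

In the alternative case, let $\bv\in\R^N$ be the unit normal of the halfspace from Theorem~\ref{thm:red}. The signs of $\langle W^\top\bv,\bx\rangle$ and $\langle\bv,\bg\rangle$ can differ only if $\|W\bx-\bg\|>\zeta$ or $|\langle\bv,\bg\rangle|\le\zeta$. On average over $W$, this has probability at most $2\zeta$. By Markov's inequality, with probability at least $0.99$ over $W$, it has probability at most $200\zeta\le\eps$. For such $W$,
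\[
\opt\le(1-\gamma)\eta+\eps\le\eta-3\eps\;.
\]
The promise of Problem~\ref{prob} then holds, and with probability at least $2/3$ the learner reaches error at most $\eta-2\eps$.

With $O(1/\eps^2)$ further examples, we distinguish error at most $\eta-2\eps$ from error at least $\eta$ with probability $0.99$. In total we use $M=T+O(1/\eps^2)$ examples, and we simulate the embedding with $\delta=1/(100M)$. The advantage is at least $0.99^2\cdot\frac23-0.03>1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all} and the rest of Theorem~\ref{thm:const}]
Take $c_0=\kappa/3$. For large $n$, the condition $\eps\ge n^{-c_0}$ implies $\eps\ge200\zeta$ and $\eta/\eps\le\sqrt N$. Now combine Corollary~\ref{cor:all} with Lemma~\ref{lem:param}.
\end{proof}

\begin{thebibliography}{DKKTZ24}\small\setlength{\itemsep}{0pt}
\bibitem[ABL17]{ABL17} P.~Awasthi, M.-F.~Balcan, P.~Long. The power of localization for efficiently learning linear separators with noise. \emph{J.~ACM}, 2017.
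\bibitem[ABW10]{ABW10} B.~Applebaum, B.~Barak, A.~Wigderson. Public-key cryptography from different assumptions. \emph{STOC}, 2010.
\bibitem[ASSVV24]{ASSVV24} S.~Agrawal, S.~Saha, N.~Schwartzbach, A.~Vanukuri, P.~Vasudevan. $k$-SUM in the sparse regime. \emph{CRYPTO}, 2024. arXiv:2304.01787.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BSV21]{BSV21} Z.~Brakerski, N.~Stephens-Davidowitz, V.~Vaikuntanathan. On the hardness of average-case $k$-SUM. \emph{RANDOM}, 2021.
\bibitem[Dan15]{Dan15} A.~Daniely. A PTAS for agnostically learning halfspaces. \emph{COLT}, 2015.
\bibitem[DF84]{DF84} P.~Diaconis, D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann.\ Statist.}, 1984.
\bibitem[DFK91]{DFK91} M.~Dyer, A.~Frieze, R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J.~ACM}, 1991.
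\bibitem[DKKTZ24]{DKKTZ24} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.
\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~Kane, J.~Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.
\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~Kane, T.~Pittas, N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~Kane, L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023. arXiv:2302.06512.
\bibitem[GKPV10]{GKPV10} S.~Goldwasser, Y.~Kalai, C.~Peikert, V.~Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.
\bibitem[GVV22]{GVV22} A.~Gupte, N.~Vafa, V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
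\bibitem[HJ26]{HJ26} J.~Huang, B.~Juba. Near-optimal cryptographic hardness of learning with homogeneous halfspaces under Gaussian marginals. arXiv:2604.26446, 2026.
\bibitem[HLA02]{HLA02} N.~Hopper, J.~Langford, L.~von Ahn. Provably secure steganography. \emph{CRYPTO}, 2002.
\bibitem[KK14]{KK14} A.~Klivans, P.~Kothari. Embedding hard learning problems into Gaussian space. \emph{RANDOM}, 2014.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J.\ Comput.}, 2008.
\bibitem[Kla07]{Kla07} B.~Klartag. Power-law estimates for the central limit theorem for convex sets. \emph{J.\ Funct.\ Anal.}, 2007.
\bibitem[KLS97]{KLS97} R.~Kannan, L.~Lov\'asz, M.~Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Struct.\ Algorithms}, 1997.
\bibitem[LV07]{LV07} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct.\ Algorithms}, 2007.
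\bibitem[Mic18]{Mic18} D.~Micciancio. On the hardness of learning with errors with binary secrets. \emph{Theory Comput.}, 2018.
\bibitem[Reg05]{Reg05} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{STOC}, 2005.
\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem[Var26]{Var26} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Additional Technical Background}

\begin{fact}\label{fact:lc}
There is a universal constant $\kappa\in(0,1/32]$ such that the following hold for large $n$. Let $\bx$ have an isotropic log-concave density $f$ on $\R^n$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\pr\big[\,|\,\|\bx\|/\sqrt n-1|>n^{-8\kappa}\big]\le n^{-8\kappa}$ \cite{Kla07}.
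\item $\pr[|\langle\bv,\bx\rangle|>t]\le e^{1-t}$ for all unit vectors $\bv$ and all $t>0$ \cite[Section 5]{LV07}.
\item $f\ge2^{-8n}$ on $\ball(0,1/9)$, and $f\le2^{8n}n^{n/2}$ everywhere \cite[Theorem 5.14]{LV07}.
\end{enumerate}
\end{fact}

\begin{fact}[\cite{DFK91,KLS97}]\label{fact:body}
Suppose we are given a membership oracle for a convex body $K\subset\R^d$, and $\bx,\rho,R$ with $\ball(\bx,\rho)\subseteq K\subseteq\ball(\bx,R)$. Then in time $\poly(d,\log(R/\rho),1/\delta)$ we can output a point whose law is within total variation distance $\delta$ of uniform on $K$.
\end{fact}

We use the following routine consequence.

\begin{lemma}\label{lem:sample}
Let $\mu$ be admissible and log-concave. Fix at most $n$ hyperplanes, and let $K(\bx)$ be the cell of their arrangement that contains $\bx$. There is a $\poly(n,1/\delta)$-time algorithm that takes the hyperplanes and $\bx$ and outputs a random point. On average over $\bx\sim\mu$, the law of this point is within total variation distance $\delta$ of $\mu$ conditioned on $K(\bx)$. If there are no hyperplanes, no input point is needed.
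\end{lemma}
\begin{proof}
It suffices to achieve error $O(\delta)$ for $\delta<1$. Let $f$ be the density of $\mu$, let $R=\sqrt{n/\delta}$, and let $\rho_0=\delta2^{-8n}(2R)^{-n}$. The set $A=\ball(0,R)\cap\{f\ge\rho_0\}$ is convex, contains $\ball(0,1/9)$, and has measure at least $1-2\delta$.

For small $\rho$, every $\bx\in(1-9\rho)A$ satisfies $\ball(\bx,\rho)\subseteq A$. The points of $A$ that are outside $(1-9\rho)A$, or within $\rho$ of one of the hyperplanes, have volume at most $11n\rho(2R)^n$. By Fact~\ref{fact:lc}(c), we can take $\rho=(\delta/n)^{O(n)}$ so that these points have measure at most $\delta$ and $\rho\sup f\le\rho_0$. Thus $\ball(\bx,\rho)\subseteq A\cap K(\bx)$ with probability at least $1-3\delta$, and we assume this below. If there are no hyperplanes, it holds for $\bx=0$.

Let $f_1$ be the restriction of $f$ to $K(\bx)\cap\ball(0,R)$. The truncation to the ball costs at most $\delta$ in total variation, on average over $\bx$. The function $V=-\ln(\rho f_1/f(\bx))$ is convex, nonnegative and efficiently computable, and it is at most $2\ln(1/\rho)$ on $\ball(\bx,\rho)$. Under the density proportional to $f_1$, we therefore have $\pr[V>t]\le e^{-t}\rho^{-2}(R/\rho)^n$. Hence $\E[V^2]=O(n^2\log^2(R/\rho))$.

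For an integer $s\ge4\ln(1/\rho)$, consider the convex body
\[
\{(\bx',\bv)\in\R^n\times\R^s:\ \|\bv\|_\infty\le1-V(\bx')/s\}\;.
\]
It lies between the balls of radii $\rho$ and $2R+\sqrt s$ around $(\bx,0)$. The $\bx'$-marginal of its uniform distribution is proportional to $(1-V/s)_+^s$. Since $0\le e^{-V}-(1-V/s)_+^s\le e^{-V}V^2/s$, this marginal is within $\E[V^2]/s$ of the target in total variation. We take $s=\poly(n,1/\delta)$ and apply Fact~\ref{fact:body}.
\end{proof}

\section{Hardness of Sparse LWE on the Torus}\label{app:slwe}

We first make the LWE noise continuous, following~\cite{Reg05}. Let $\mathrm{LWE}_\tau$ be the problem of distinguishing pairs $(\ba_i,\langle\ba_i,\bs\rangle/q+f_i\bmod1)$, with independent $f_i\sim\gaus(0,\tau^2)$, from uniform pairs in $\Z_q^r\times\T$.

\begin{lemma}\label{lem:cont}
If $\tau\ge C\sqrt r/q$, then LWE reduces to $\mathrm{LWE}_\tau$ with total variation error $2^{-\Omega(r)}$ per sample.
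\end{lemma}
\begin{proof}
Let $s=C\sqrt r$, and add to each $b_i$ an independent real with density proportional to $e^{-\pi t^2/s^2}$. In the alternative case, the total error has density proportional to
\[
e^{-\pi t^2/(2s^2)}\sum_{j\in\Z}e^{-2\pi(j-t/2)^2/s^2}\;.
\]
In the null case, the result modulo $q$ has density proportional to $\sum_{j\in\Z}e^{-\pi(t-j)^2/s^2}$. By Poisson summation, both sums are constant in $t$ up to a factor $1\pm2^{-\Omega(r)}$. After division by $q$, the error is thus close to a Gaussian of standard deviation $s/(q\sqrt\pi)\le\tau$. Further Gaussian noise raises this to $\tau$.
\end{proof}

\begin{lemma}\label{lem:hyb}
Let $\tau=1/(10(k+1))$. Suppose a test solves $\slwe(k,B)$ with advantage $\Delta$, in time $T$ and with $m\le T$ samples. Then there are tests for planted $k$-SUM over $\Z_q^r$ and for $\mathrm{LWE}_\tau$ with $kB+1$ samples, running in time $T\cdot\poly(kB,r,\log q)$, whose advantages satisfy
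\[
\Delta_{\mathrm{SUM}}+2m\,\Delta_{\mathrm{LWE}}\ge\Delta\;.
\]
\end{lemma}
\begin{proof}
Let $\tau_1^2=(k+1)\tau^2$, so that the $\slwe$ noise $\xi$ has variance $(k+1)\tau_1^2$. Given vectors $(\ba_i)_{i\in I\cup\{0\}}$, define a \emph{derived sample} by
\[
u_i=\langle\ba_i,\bs\rangle/q+e_i\quad(i\in I),\qquad b=\langle\ba_0,\bs\rangle/q+e_0\pmod1\;,
\]
with a fresh uniform $\bs\in\Z_q^r$ and fresh independent $e_i\sim\gaus(0,\tau_1^2)$. We compare four distributions of $m$ samples:
\begin{itemize}[nosep]
\item $P_0$: the alternative case of $\slwe$;
\item $P_1$: derived samples from one planted $k$-SUM instance;
\item $P_2$: derived samples from one null $k$-SUM instance;
\item $P_3$: the null case of $\slwe$.
\end{itemize}
A test separating $P_1$ from $P_2$ solves planted $k$-SUM with the same advantage.

Each sample of $P_2$ is the vector of right-hand sides of an $\mathrm{LWE}_\tau$ instance, with extra Gaussian noise added. These instances share their public vectors and have independent secrets. We replace them by uniform vectors one at a time, generating the other samples from the public vectors. So the gap between $P_2$ and $P_3$ is at most $m\Delta_{\mathrm{LWE}}$.

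It remains to compare $P_0$ with $P_1$. Choose a uniform transversal $S$, with indicator vector $\one_S$, and transform each $\bv\in\T^I$ as follows. Draw $\xi\sim\gaus(0,(k+1)\tau_1^2)$ and an independent centered Gaussian vector $\mathbf h$ with covariance
\[
(\tau_1^2-\tau^2)\bI-\tau^2\one_S\one_S^\top=\tau^2(k\bI-\one_S\one_S^\top)\succeq0\;.
\]
Output $\bu=\bv+\mathbf h-\frac{\xi}{k+1}\one_S$ and $b=\sum_{i\in S}u_i+\xi$, both modulo $1$.

If $\bv$ is uniform, then $\bu$ is uniform and independent of $\xi$, so we get a sample of $P_0$ with secret $S$. Suppose instead that $v_i=\langle\ba_i,\bs\rangle/q+f_i$ with $\mathbf f\sim\gaus(0,\tau^2\bI)$. Then $(\bu,b)$ has the form of a derived sample for $\ba_0=\sum_{i\in S}\ba_i$, with the jointly Gaussian errors
\[
\mathbf e=\mathbf f+\mathbf h-\tfrac{\xi}{k+1}\one_S\;,\qquad e_0=\sum_{i\in S}e_i+\xi\;.
\]
Since $\xi/(k+1)$ has variance $\tau^2$, the covariance of $\mathbf e$ is $\tau_1^2\bI$. Next, $\mathrm{Cov}(\xi,e_i)$ equals $-\tau_1^2$ for $i\in S$ and $0$ otherwise. Therefore $\mathrm{Cov}(e_0,e_i)=0$ for all $i\in I$, and
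\[
\mathrm{Var}(e_0)=k\tau_1^2-2k\tau_1^2+(k+1)\tau_1^2=\tau_1^2\;.
\]
So the errors are independent with the required variance, and we get exactly a sample of $P_1$. Replacing the $m$ inputs $\bv$ one at a time shows that the gap between $P_0$ and $P_1$ is at most $m\Delta_{\mathrm{LWE}}$. The lemma follows by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slwe}]
In both parts we apply Lemma~\ref{lem:hyb} to a supposed test with advantage $1/10$.

(a) Take $q=\lceil L\rceil^2$ and $r=\lfloor L/(2\log q)\rfloor$. For large $L$ we have $q\le r^3$. Since $k,r\le L$, we also have $C\sqrt r/q\le\tau$. For distinct transversals $S,S'$, the difference $\sum_{i\in S}\ba_i-\sum_{i\in S'}\ba_i$ is uniform on $\Z_q^r$. By the leftover hash lemma, the two cases of planted $k$-SUM are at total variation distance at most $\sqrt{q^r/B^k}\le2^{-L/4}$. Hence $\Delta_{\mathrm{LWE}}=\Omega(2^{-L^\beta})$. By Lemma~\ref{lem:cont}, LWE can be solved in time $2^{O(L^\beta)}$ with advantage
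\[
\Omega(2^{-L^\beta})-(kB+1)2^{-\Omega(r)}=2^{-O(L^\beta)}\;.
\]
Since $L^\beta=o(r^{\beta'})$ for any $\beta'\in(\beta,1)$, this contradicts Assumption~\ref{asm:lwe}.

(b) Take $q=r=\lceil\log^{1+\delta}B\rceil$. As $k$ is constant, $C\sqrt r/q\le\tau$ for large $B$. If $k$ is large enough, the tests of Lemma~\ref{lem:hyb} run in time at most $B^{c_1k}$. Assumption~\ref{asm:ksum} then gives $\Delta_{\mathrm{SUM}}\le1/20$, so $\Delta_{\mathrm{LWE}}\ge B^{-O(k)}$. By Lemma~\ref{lem:cont}, LWE can be solved in time $B^{O(k)}$ with advantage $B^{-O(k)}$. Since $B^{O(k)}=2^{O(r^{1/(1+\delta)})}$, this again contradicts Assumption~\ref{asm:lwe}.
\end{proof}

\end{document}
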